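# On the size of deductions with new attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hannula's axiomatization of embedded dependencies uses inclusion dependencies with new attributes, and its completeness proof follows the chase one step at a time. We show that in the worst case this simulation is optimal up to a polylogarithmic factor. There are explicit implications between untyped full dependencies over $n$ attributes whose chase has $N=n^{(1-o(1))n}$ steps and all of whose deductions have size $\Omega(N/\log^3N)$, although they have first-order proofs of polynomial size. We also show that new attributes can give an exponential saving. Certain implications between inclusion dependencies, with repeated attributes on the left, have deductions of cubic size. They need exponential size in every system that keeps to tuple generating dependencies over the original attributes and performs boundedly many chase rounds per inference.

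## 1 Introduction

A complete axiomatization guarantees that valid implications have deductions, but leaves open how large these must be. For embedded dependencies, Hannula [7] gave a system whose intermediate steps are inclusion dependencies over new, existentially quantified attributes, building on [8,9]. His completeness proof turns each chase step into a few lines. The rules permit much more, since a derived dependency can be reused as a lemma, and new attributes can be defined from other new attributes. He suggested that such deductions may be succinct compared with those of systems that compose first-order dependencies. In this paper we confirm this suggestion and show where the savings end.

Inclusion dependencies illustrate the question. Casanova, Fagin and Papadimitriou [2] found implications that take superpolynomially many chase steps but have short proofs by repeated composition. Implication is PSPACE-complete for inclusion dependencies [2] and EXPTIME-complete for full dependencies [3], so one does not expect short deductions in general. However, this reasoning rests on the unproved separation of these classes from NP.

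Our lower bound is unconditional. For full tuple generating dependencies over $n$ attributes, with one tuple in the body and one in the head, the worst-case size of a smallest deduction is $n^{(1+o(1))n}$. On the hard instances no deduction beats the chase by more than a polylogarithmic factor (Theorem 2). To prove this we unfold the new attributes, which gives exponentially large lemmas that share few values between body and head. We then assign two moments of the chase to each shared value, and show that these moments cannot leave a long gap. In the other direction, we construct inclusion dependencies over $3k+2$ attributes that have deductions of size $O(k^3)$ but require $\Omega(2^k)$ tuples under composition of bounded depth (Theorem 3).

The dependencies of Theorem 2 are untyped and test equalities in their bodies. We do not obtain such a bound for inclusion dependencies or for the typed system of [7]. Theorem 3 uses repeated attributes on the left-hand side, as allowed in [6,7,8]. We also point out that the start rule of [7] is unsound for untyped tableaux. Neither theorem depends on this defect.

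The closest earlier lower bounds that we know come from grammar compression. Eberhard and Hetzl [5] transfer incompressibility of finite languages to first-order proofs with restricted cuts, and straight-line programs in semigroups are studied in [10]. The lower bound in Theorem 3 uses the standard factor-counting argument for grammars [4]. The upper bound in the same theorem shows that this argument fails once new attributes are available, which is why Theorem 2 needs a different one.

## 2 Preliminaries

We use the notation of [7]. Attributes and values come from the same countably infinite set. A *tuple* over $Q$ maps the attributes of $Q$ to values, and a *relation* is a set of tuples. We write $\mathsf{Val}(T)$ for the set of values in $T$, and $r|_Q$ for projection. A *valuation* $f$ maps values to values, and it *embeds* $T$ to $r$ if $f(T)\subseteq r$. Logarithms are binary.

A *tuple generating dependency* (tgd) $\tau=(T,T')[Q]$ consists of two finite relations over $Q$, a non-empty *body* $T$ and a *head* $T'$. Its *frontier* is $\mathsf{Fr}(\tau):=\mathsf{Val}(T)\cap\mathsf{Val}(T')$. It is *full* if $\mathsf{Val}(T')\subseteq\mathsf{Val}(T)$, and *single-row* if $|T|=|T'|=1$. A value is *distinct* if it occurs only once in $\tau$.

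We need satisfaction for pairs of relations. We write $(r,r')\models\tau$ if for every embedding of $T$ to $r|_Q$ there is an embedding of $T'$ to $r'|_Q$ that agrees with it on $\mathsf{Fr}(\tau)$. The usual $r\models\tau$ is the case $r'=r$.

An *inclusion dependency* (ind) has the form $\vec X\subseteq\vec Y$. Here $\vec Y$ has no repetitions, but $\vec X$ may have some. Let $Q$ contain the attributes of $\vec X\vec Y$. A *presentation* of the ind over $Q$ is a single-row tgd $(t,t')[Q]$ in which $t$ is injective, $t'(\vec Y)=t(\vec X)$, and the other values of $t'$ are distinct. Satisfaction by a pair does not depend on the presentation. We regard ind's as tgd's in this way.

## 3 Axiomatization

We first recall the rules of [7] that concern tgd's.

**Definition 1.** Let $\vec A$ list a set $Q$ of attributes. Besides introduction and elimination of conjunction, there are three rules.

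- **[CS]** Infer
$$(T^*,\mathrm{id})[QS]\wedge\bigwedge_{t\in T}t(\vec A)\subseteq\vec A.$$
Here $T=T^*|_Q$, the set $S=\mathsf{Val}(T)$ consists of new attributes, and the members of $Q$ are distinct values.
- **[CR]** From $(T,T')[Q]\wedge\bigwedge_{t\in T}f\circ t(\vec A)\subseteq\vec A$ infer
$$\bigwedge_{t'\in T'}f\circ t'(\vec A)\subseteq\vec A.$$
Here $f$ maps $\mathsf{Val}(T')\setminus\mathsf{Val}(T)$ injectively to new attributes.
- **[CT]** From $(T^*,\mathrm{id})[QS]\wedge\bigwedge_{t'\in T'}u\circ t'(\vec A)\subseteq\vec A$ infer $(T,T')[Q]$. Here $T=T^*|_Q$, $S=\mathsf{Val}(T)$, the values of $T^*|_S$ are distinct, and $u$ is the identity on $\mathsf{Val}(T)\cap\mathsf{Val}(T')$.

Let $\Sigma\cup\{\sigma\}$ be a set of tgd's over $R$. A *deduction* of $\sigma$ from $\Sigma$ is a sequence of lines ending in $\sigma$. Each line belongs to $\Sigma$, is obtained by a rule, or is obtained by passing between an ind and one of its presentations. The new attributes of a line must not occur in $R$ or as attributes of earlier lines, and its other attributes must. The *size* of a deduction is the number of occurrences of attributes and values in it.

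The remaining rules of [7] each have an equality or an equality generating dependency among their premises. The rules above produce neither, so the remaining rules never apply when $\Sigma$ consists of tgd's. Note that $Q$ may contain attributes introduced earlier.

**Example 1.** Let $\Sigma$ consist of a trivial tgd over $AB$. Applying [CS] to $\{(x,x)\}$ gives $xx\subseteq AB$. Apply [CS] again, to $\{(a,b)\}$, and then [CT] with $u(y)=x$. The result is $(\{(a,b)\},\{(y,y)\})$, which fails in $\{(0,1)\}$. Thus the soundness theorem of [7] needs an extra hypothesis, because an untyped tableau may have no embedding. Corollary 1 supplies one. Our lower bound holds for the unrestricted rules, and hence for every restriction of them.

Next we define a general form of reasoning by composition, in the style of [1,2].

**Definition 2.** Let $\Gamma\cup\{\tau\}$ be a set of tgd's over $R$, and let $d\ge1$. A *$\Gamma$-chain* is a sequence $r^0\subseteq\dots\subseteq r^d$ of relations over $R$ such that $(r^j,r^{j+1})\models\Gamma$ for all $j<d$. We say that $\tau$ *follows from $\Gamma$ in $d$ rounds* if $(r^0,r^d)\models\tau$ for all such chains.

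A *$d$-composition* of $\sigma$ from $\Sigma$ is a sequence of tgd's over $R$, ending in $\sigma$, in which each member

1. belongs to $\Sigma$, or
2. has an empty frontier, or
3. follows from the earlier members in $d$ rounds.

Its *weight* is the sum of the cardinalities of the frontiers of its members.

Item 3 allows $d$ rounds of the parallel chase with all earlier members. Item 2 accounts for Example 1, and only makes lower bounds stronger. The weight does not restrict the number of tuples in a member.

**Example 2.** The rules of [2] are reflexivity, projection and permutation, and transitivity. Each takes at most two rounds, also when repetitions are allowed on the left. Hence a derivation over $R$ with $m$ lines is a $2$-composition with $m$ head tuples.

## 4 Unfolding Theorem

In this section we remove the new attributes from a deduction by unfolding them as views. The tableaux may grow exponentially, but their frontiers stay small.

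**Theorem 1.** *Let $\Sigma\cup\{\sigma\}$ be a set of tgd's over $R$. If $\sigma$ has a deduction of size $s$ from $\Sigma$, then it has a $d$-composition from $\Sigma$ with $d\le4\log s+6$ and weight at most $s(\log s+4)$.*

*Proof.* Let $\sigma_1,\dots,\sigma_m$ be the deduction, and let $R_i$ consist of $R$ and the attributes of the first $i$ lines.

**Unfolding.** We define finite relations $U_0\subseteq\dots\subseteq U_m$ over $R$ with $R_i\subseteq\mathsf{Val}(U_i)$, starting from $U_0:=\{\mathrm{id}_R\}$. For a relation $T$ over $Q\subseteq R_i$, let $U_i[T]$ be the union of one copy of $U_i$ for each $t\in T$. In this copy every $A\in Q$ is replaced with $t(A)$, and all other values are replaced with fresh ones. Fresh values are never reused and are not attributes of the deduction.

Let $M_i:=T$ if $\sigma_i$ is obtained by [CS], let $M_i:=f(T')$ if it is obtained by [CR], and let $M_i:=\emptyset$ otherwise. The values of $M_i$ are attributes of $\sigma_i$, and they include its new attributes. Put
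$$U_i:=U_{i-1}\cup U_{i-1}[M_i].$$
For a relation $r$ over $R$, let $r\langle i\rangle:=\{g|_{R_i}:g(U_i)\subseteq r\}$. This is monotone in $r$. Moreover, $r\langle0\rangle=r$, and $r\langle b\rangle|_{R_a}\subseteq r\langle a\rangle$ for $a\le b$.

A valuation on $T$ embeds $T$ to $r\langle i\rangle|_Q$ exactly when it extends to an embedding of $U_i[T]$ to $r$. This has two consequences. First, if $M_i$ is over $Q$ and $v$ is a tuple over $R_i$, then
$$v\in r\langle i\rangle\iff v|_{R_{i-1}}\in r\langle i-1\rangle\ \text{ and }\ v(M_i)\subseteq r\langle i-1\rangle|_Q.\tag{1}$$
Second, for $\tau=(T,T')[Q]$ with $Q\subseteq R_i$, the tgd $\tau\langle i\rangle:=(U_i[T],U_i[T'])$ has the same frontier as $\tau$, and
$$(r,r')\models\tau\langle i\rangle\iff(r\langle i\rangle,r'\langle i\rangle)\models\tau.\tag{2}$$
For $a<b$, let $\varepsilon_{a,b}:=(U_a,U_b\setminus U_a)$. Its frontier contains only attributes of $R_a$ that occur in $\sigma_{a+1},\dots,\sigma_b$. Hence for $r\subseteq r'$,
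$$(r,r')\models\varepsilon_{a,b}\iff r\langle a\rangle\subseteq r'\langle b\rangle|_{R_a}.\tag{3}$$

**The composition.** Call an interval *dyadic* if it has the form $(j2^l,(j+1)2^l]$. Every integer subinterval of $(0,m]$ is a disjoint union of at most $L:=2\lfloor\log m\rfloor+2$ dyadic intervals. Let $d:=2L+2$.

We first list the members $\tau=\tau\langle0\rangle$ of $\Sigma$ that occur in the deduction. Then for $i=1,\dots,m$ we list

- the $\varepsilon_{a,i}$ with $(a,i]$ dyadic, in order of increasing length, and then
- $\tau\langle i\rangle$ for every conjunct $\tau$ of $\sigma_i$.

Finally we list $\sigma$. The dyadic intervals of any one length contribute at most $s$ to the weight. The members of $\Sigma$, the conjuncts, and $\sigma$ contribute at most $s$ each. This gives the weight bound.

It remains to justify each member. Let $r^0\subseteq\dots\subseteq r^d$ be a chain for the preceding members. Suppose that all dyadic intervals inside $(0,i]$ have been treated, and let $a\le i$. By (3),
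$$r^j\langle a\rangle\subseteq r^{j+L}\langle i\rangle|_{R_a}.\tag{4}$$
If $\tau\langle a\rangle$ has also been listed, then projecting to $R_a$ and using (2) and (4) gives
$$(r^j\langle i\rangle,r^{j+L+1}\langle i\rangle)\models\tau.\tag{5}$$
Both statements hold whenever the superscripts are at most $d$.

**The members $\varepsilon_{a,i}$.** If $i-a>1$, then by (3) the member follows in two rounds from those for the two halves of the interval. The frontier of $\varepsilon_{i-1,i}$ is empty unless $\sigma_i$ is obtained by [CR]. In that case let $v\in r^0\langle i-1\rangle$. By (5) for the ind's in the premise, $v\circ f$ embeds $T$ to $r^{L+1}\langle i-1\rangle|_Q$. By (5) for $(T,T')$, some embedding of $T'$ to $r^d\langle i-1\rangle|_Q$ agrees with it on the frontier. Since $f$ maps the other values of $T'$ injectively to new attributes, (1) shows that $v$ extends to a tuple of $r^d\langle i\rangle$. Now apply (3).

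**The members $\tau\langle i\rangle$.** By (2) we must show that $(r^0\langle i\rangle,r^d\langle i\rangle)\models\tau$. For members of $\Sigma$, conjunction rules and changes of presentation this follows from (5). Three cases remain.

- Let $\tau$ be $t(\vec A)\subseteq\vec A$ with $t\in M_i$, obtained by [CS] or [CR]. For $v\in r^0\langle i\rangle$, (1) and (3) give $v\circ t\in r^0\langle i-1\rangle|_Q\subseteq r^1\langle i\rangle|_Q$.
- Let $\tau$ be $(T^*,\mathrm{id})$, obtained by [CS]. Its frontier is $S$. If $g$ embeds $T^*$ to $r^0\langle i\rangle|_{QS}$, then $g(T)\subseteq r^0\langle i-1\rangle|_Q$. In particular there is some $v\in r^0\langle i-1\rangle$, and $v\cup g|_S\in r^0\langle i\rangle$ by (1).
- Let $\tau$ be $(T,T')$, obtained by [CT]. An embedding $g$ of $T$ to $r^0\langle i\rangle|_Q$ extends to $T^*$, because the values of $T^*|_S$ are distinct. By (5), some $v\in r^{L+1}\langle i\rangle$ agrees with $g$ on $S$. By (5) again, $v\circ u$ embeds $T'$ to $r^d\langle i\rangle|_Q$. It agrees with $g$ on the frontier.

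Finally, $\sigma$ follows from $\sigma\langle m\rangle$ by (2), since $r^0\subseteq r^L\langle m\rangle|_R$ and $r^{L+1}\langle m\rangle|_R\subseteq r^{L+1}$. ∎

A tuple is *constant* if it has the same value in all columns.

**Corollary 1.** *If a tgd $\sigma$ has a deduction from a set $\Sigma$ of tgd's, then $\sigma$ holds in every model of $\Sigma$ that contains a constant tuple.*

*Proof.* Such a model $r$ satisfies all tgd's with an empty frontier. Use induction along the composition, with the chain $r\subseteq\dots\subseteq r$. ∎

## 5 Words and Counters

In this section we describe compositions by words, and construct a word that has no long repetitions.

Let $Z\in R$, and let $\Sigma$ be a set of full single-row tgd's $(t,t')$ over $R$ with $t(Z)=t'(Z)$. Each $\lambda=(t,t')\in\Sigma$ acts as a partial function on tuples: if $e=f(t)$, then $e\cdot\lambda:=f(t')$. Words over $\Sigma$ act from left to right. The action preserves the $Z$-value, and $g(e)\cdot w=g(e\cdot w)$ for every valuation $g$ whenever $e\cdot w$ is defined.

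A head tuple $e$ of $\tau=(T,T')$ is *active* if $e(Z)\in\mathsf{Fr}(\tau)$. A *certificate* for $\tau$ consists of

- a map $h:\mathsf{Val}(T')\to\mathsf{Val}(T)$ that is the identity on $\mathsf{Fr}(\tau)$, and
- for each active $e$, a tuple $e^-\in T$ and a word $w_e$ such that $e^-\cdot w_e=h(e)$.

Note that then $e^-(Z)=e(Z)$.

**Lemma 1.** *The members of a $d$-composition from $\Sigma$ can be given certificates in which each word is a single letter or a concatenation of at most $d$ words from earlier certificates.*

*Proof.* For a member of $\Sigma$ we use the corresponding letter. A member with an empty frontier has no active tuples, so any $h$ will do.

Let $\tau=(T,T')$ follow in $d$ rounds from earlier members. Put $P^0:=T$. To obtain $P^{j+1}$, take every earlier $\tau_1=(T_1,T_1')$ and every embedding $f$ of $T_1$ to $P^j$. Extend $f$ to $T_1'$ with fresh values, and add $f(T_1')$ to $P^j$. These relations form a chain, so some $u$ embeds $T'$ to $P^d$ and is the identity on $\mathsf{Fr}(\tau)$.

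Define $H:\mathsf{Val}(P^d)\to\mathsf{Val}(T)$ by recursion on $j$. It is the identity on $\mathsf{Val}(T)$. For a fresh value $f(y)$, put $H(f(y)):=H(f(h_1(y)))$, where $h_1$ is the map in the certificate of $\tau_1$. Thus
$$H\circ f=H\circ f\circ h_1\quad\text{on }\mathsf{Val}(T_1').\tag{6}$$
Suppose that an added tuple $f(e)$ has its $Z$-value in $\mathsf{Val}(T)$. This value is not fresh, so $e$ is active. The tuple $f(e^-)\in P^j$ has the same $Z$-value, and by (6),
$$H(f(e))=H(f(e^-))\cdot w_e.$$
By induction, whenever $p\in P^j$ and $p(Z)\in\mathsf{Val}(T)$, the tuple $H(p)$ is obtained from a tuple of $T$ by a concatenation of at most $j$ earlier words. Hence $h:=H\circ u$ gives the required certificate. ∎

Next we define a counter that reads all of its digits before each increment. Let $k\ge1$ and $q\ge2$. A *state* is a pair $(c,\vec b)$ with $0\le c\le k$ and $\vec b\in\{0,\dots,q-1\}^k$. There are two kinds of letters.

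- For $1\le i\le k$ and $0\le a<q$, the letter $\rho_{i,a}$ is enabled if $c=i-1$ and $b_i=a$. It sets $c$ to $i$.
- For $1\le j\le k$ and $0\le a<q-1$, the letter $\iota_{j,a}$ is enabled if $c=k$, $b_1=\dots=b_{j-1}=q-1$ and $b_j=a$. It sets $c,b_1,\dots,b_{j-1}$ to $0$, and $b_j$ to $a+1$.

The states form a single path $p_0,\dots,p_N$ from $(0,\vec0)$, where
$$N=(k+1)q^k-1.$$
Exactly one letter is enabled at each state except $p_N$, where none is. Let $W$ be the word along this path, and let $K:=2k$.

**Lemma 2.** *A word of length at least $K$ can be run from at most one state.*

*Proof.* If the word can be run at all, then its first $2k$ letters contain a block $\rho_{1,b_1}\cdots\rho_{k,b_k}$. This block can be run only from $(0,\vec b)$. Its position in the word therefore determines the starting state. ∎

## 6 Lower Bound Theorem

In this section we express the counter by dependencies that read a digit with an equality test. Assume that $k<q^2$, and let $R$ consist of the $k+q+3$ attributes
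$$Z,\ Y_0,\dots,Y_{q-1},\ C_1,C_2,\ B_1,\dots,B_k.$$
Fix pairwise different values $z,y_0,\dots,y_{q-1},x_1,\dots,x_k$. For $c=c_1q+c_2$ with $0\le c_1,c_2<q$, write
$$[c;v_1\dots v_k]:=(z,y_0,\dots,y_{q-1},y_{c_1},y_{c_2},v_1,\dots,v_k).$$
Let $\Sigma_{k,q}$ consist of the following tgd's, one for each letter.

| | body | head |
|---|---|---|
| $\rho_{i,a}$ | $[i-1;\ x_1\dots x_{i-1}\,y_a\,x_{i+1}\dots x_k]$ | $[i;\ x_1\dots x_{i-1}\,y_a\,x_{i+1}\dots x_k]$ |
| $\iota_{j,a}$ | $[k;\ y_{q-1}\dots y_{q-1}\,y_a\,x_{j+1}\dots x_k]$ | $[0;\ y_0\dots y_0\,y_{a+1}\,x_{j+1}\dots x_k]$ |

For $p_l=(c,\vec b)$, let $e_l:=[c;y_{b_1}\dots y_{b_k}]$. Then $e_l\cdot\lambda$ is defined exactly when $\lambda$ is enabled at $p_l$, and in that case it equals $e_{l+1}$. Hence $\Sigma_{k,q}$ implies $\sigma_{k,q}:=(e_0,e_N)$, and the chase takes exactly $N$ steps.

**Lemma 3.** *Every $d$-composition of $\sigma_{k,q}$ from $\Sigma_{k,q}$ has weight at least $N/(2dK)$.*

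*Proof.* Fix the certificates constructed in Lemma 1. The *level* of a tuple is $l$ if the tuple is $e_l$, and $\infty$ if it is none of $e_0,\dots,e_N$. If $e$ has finite level $l$ and $e\cdot w$ is defined, then $e\cdot w$ has level $l+|w|$.

An *$x$-tuple* is a tuple whose $Z$-value is $x$. Let $\mathrm{lev}(g,P,x)$ be the maximum level of $g(e)$ over the $x$-tuples $e\in P$, or $0$ if there are none.

For a member $\tau=(T,T')$, let $T^+:=T\cup\{h(e):e\text{ active}\}$. To each $x\in\mathsf{Fr}(\tau)$ we assign two *marks*,
$$\alpha(\tau,x):=\min_g\mathrm{lev}(g,T,x),\qquad\beta(\tau,x):=\min_g\mathrm{lev}(g,T^+,x),$$
where $g$ ranges over the valuations on $T$. We first show that every such $g$ satisfies
$$\mathrm{lev}(g,T^+,x)\le\max\{\mathrm{lev}(g,T,x)+K,\ \beta(\tau,x)\}.\tag{7}$$
We may assume that the right-hand side is finite. Let $g_0$ attain $\beta(\tau,x)$, and let $e$ be an active $x$-tuple. Both $g(e^-)$ and $g_0(e^-)$ have finite level, and $w_e$ can be run from both. If $|w_e|<K$, then $g(h(e))$ has level at most $\mathrm{lev}(g,T,x)+K$. Otherwise Lemma 2 gives $g(e^-)=g_0(e^-)$. Then $g(h(e))=g_0(h(e))$, which has level at most $\beta(\tau,x)$. This proves (7).

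Suppose now that the weight is less than $N/(2dK)$. Then there are fewer than $N/(dK)$ marks. Hence for some multiple $\theta$ of $dK$ with $0\le\theta<N$, the interval $(\theta,\theta+dK]$ contains no mark. We show by induction along the composition that
$$\alpha(\tau,x)\le\theta\ \Longrightarrow\ \beta(\tau,x)\le\theta\qquad\text{for all }x\in\mathsf{Fr}(\tau).\tag{8}$$
By the choice of $\theta$, it suffices to conclude that $\beta(\tau,x)\le\theta+dK$. For members of $\Sigma_{k,q}$ we have $\beta(\tau,x)\le\alpha(\tau,x)+1$. For an empty frontier there is nothing to prove.

In the remaining case, let $P^j$, $H$ and $u$ be as in the proof of Lemma 1, and choose $g$ with $\mathrm{lev}(g,T,x)\le\theta$. We claim that
$$\mathrm{lev}(g\circ H,P^j,x)\le\theta+jK\qquad(0\le j\le d).\tag{9}$$
This holds for $j=0$. Let $f(e)$ be an $x$-tuple added to $P^j$ by $\tau_1=(T_1,T_1')$. Then $y:=e(Z)$ is in $\mathsf{Fr}(\tau_1)$, and $f$ maps the $y$-tuples of $T_1$ to $x$-tuples of $P^j$. For $g_1:=g\circ H\circ f$ we obtain
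$$\alpha(\tau_1,y)\le\mathrm{lev}(g_1,T_1,y)\le\theta+jK.$$
Since $\alpha(\tau_1,y)$ is a mark, it is at most $\theta$. Thus $\beta(\tau_1,y)\le\theta$ by (8) for $\tau_1$. By (6) and (7), the tuple $g(H(f(e)))=g_1(h_1(e))$ has level at most $\theta+(j+1)K$. This proves (9).

Since $h=H\circ u$, every $x$-tuple of $T^+$ is the image under $H$ of an $x$-tuple of $P^d$. Hence $\beta(\tau,x)\le\theta+dK$, and (8) follows.

Finally, the identity valuation shows that $\alpha(\sigma_{k,q},z)=0$. The word in the certificate of $\sigma_{k,q}$ leads from $e_0$ to $e_N$, so it has length $N$. Therefore $\beta(\sigma_{k,q},z)\ge N>\theta$, contradicting (8). ∎

We can now prove the main result.

**Theorem 2.**

1. *Every valid implication between full single-row tgd's over $n$ attributes has a deduction of size $O(n^{n+1})$.*
2. *For all sufficiently large $n$ there is such an implication, with at most $n^2$ untyped premises, whose chase takes $N=n^{(1-o(1))n}$ steps and whose smallest deduction has size between $\Omega(N/\log^3N)$ and $O(N\log N)$.*
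3. *The implications of item 2 have proofs of size $n^{O(1)}$ in first-order logic with equality and cut.*

*Proof.* For item 1, the chase only produces tuples over the at most $n$ values in the body of the conclusion. Hence a word of length at most $n^n$ leads from that body to the head. As in [7], use [CS] once, [CR] once for each letter, and [CT] once. Each step has size $O(n)$.

For item 2, take $\Sigma_{k,q}$ and $\sigma_{k,q}$ with $q:=\lceil n/\log n\rceil$ and $k:=n-q-3$. For large $n$ we have $1\le k<q^2$, there are at most $2kq\le n^2$ premises, and $\log N=(1-o(1))\,n\log n$. Following the chase gives a deduction of size $O(nN)$, which is $O(N\log N)$. Conversely, by Theorem 1 and Lemma 3, the size $s$ of any deduction satisfies
$$s(\log s+4)(4\log s+6)\ge\frac{N}{4k}.$$
Since $k\le\log N$, this gives $s=\Omega(N/\log^3N)$.

For item 3, read tuples as atomic formulae. For $0\le j\le k$, let $\varphi_j$ be the universal closure of
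$$\Big(\bigwedge_{i>j}\bigvee_{a<q}x_i=y_a\Big)\wedge[0;y_0\dots y_0\,x_{j+1}\dots x_k]\ \to\ [k;y_{q-1}\dots y_{q-1}\,x_{j+1}\dots x_k].$$
We obtain $\varphi_0$ by $k$ successive distinctions into $q$ cases, the $i$th of which leads from $[i-1;\vec x]$ to $[i;\vec x]$. We obtain $\varphi_j$ by joining the $q$ instances $x_j:=y_a$ of $\varphi_{j-1}$ with $\iota_{j,0},\dots,\iota_{j,q-2}$. The sentence $\varphi_k$ is $\sigma_{k,q}$. ∎

The lower bound persists if we add a premise stating that a non-empty relation contains a constant tuple, because this tgd has an empty frontier. With that premise the rules are sound by Corollary 1.

## 7 Inclusion Dependencies

We now express the binary counter by ind's, so that a digit is represented by the column in which a value stands. Composition remains exponentially expensive, but new attributes give short deductions.

Let $R$ consist of $Z$, the attributes $C_0,\dots,C_k$, and the attributes $B_{i,a}$ for $1\le i\le k$ and $a\in\{0,1\}$. We define three operations on sequences
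$$\vec x=(z,c,x_{1,0},x_{1,1},\dots,x_{k,0},x_{k,1}).$$

- $o_{i,a}$ replaces the entry $x_{i,1-a}$ with $z$.
- $\mathrm{inc}_j$ replaces the $i$th pair with $(x_{i,1},z)$ for $i<j$, and the $j$th pair with $(z,x_{j,0})$.
- $\mathrm{fill}_j$ replaces the $i$th pair with $(z,x_{i,0})$ for $i\le j$.

Let $G_c:=ZC_cB_{1,0}B_{1,1}\dots B_{k,0}B_{k,1}$, and let $\vec D_c$ list the attributes $C_l$ with $l\ne c$. The set $\Delta_k$ consists of the $3k$ ind's
$$\rho_{i,a}:\ \ o_{i,a}(G_{i-1})\,Z\dots Z\subseteq G_i\vec D_i,\qquad\quad\iota_{j,0}:\ \ \mathrm{inc}_j(G_k)\,Z\dots Z\subseteq G_0\vec D_0,$$
and the conclusion is
$$\delta_k:\ \ ZC_0B_{1,0}\dots B_{k,0}\subseteq ZC_kB_{1,1}\dots B_{k,1}.$$
Presented over $R$, the members of $\Delta_k$ are full single-row tgd's that preserve $Z$. The word $\rho_{1,0}\rho_{1,1}\cdots\rho_{k,0}\rho_{k,1}$ maps every tuple to a constant one. Hence, by Corollary 1, the rules are sound for deductions from $\Delta_k$.

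For the upper bound we use the following shorthand. A *view* is a sequence $V$ of $2k+2$ different attributes. A *clause* has the form
$$V'(\vec x')\to V(\vec x)\qquad\text{or}\qquad V'(\vec x')\wedge V''(\vec x'')\to V(\vec x),$$
where every value on the right also occurs on the left. It denotes the tgd over the attributes of its views that has one tuple for each atom, with distinct values in all unspecified cells. The routine proof of the next lemma is given in the Appendix.

**Lemma 4.** *Projection and permutation of ind's can be derived in linear size. Moreover, suppose that the head of a clause is obtained from its body by $m$ applications of clauses already deduced. Then the clause can be deduced in additional size $O((m+1)k)$.*

**Theorem 3.** *The ind $\delta_k$ has a deduction from $\Delta_k$ of size $O(k^3)$. Every $d$-composition of $\delta_k$ from $\Delta_k$ has at least $2^k/(2d)$ head tuples. In particular, every derivation over $R$ by reflexivity, projection and permutation, and transitivity has at least $2^{k-2}$ lines.*

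*Proof.* **The upper bound.** By projection, $\Delta_k$ yields the clauses
$$G_{i-1}(\vec x)\to G_i(o_{i,a}\vec x),\qquad G_k(\vec x)\to G_0(\mathrm{inc}_j\vec x).\tag{10}$$
Put $V_k:=G_k$. For $i=k,\dots,1$, let $V_{i-1}$ be a view consisting of new attributes. Apply [CS] over $V_i$ to the two tuples $o_{i,0}(V_{i-1})$ and $o_{i,1}(V_{i-1})$, with distinct values in the other cells of $T^*$. These two tuples together contain every attribute of $V_{i-1}$, so we obtain
$$V_{i-1}(\vec x)\to V_i(o_{i,a}\vec x)\qquad(a=0,1),\tag{11}$$
$$V_i(o_{i,0}\vec x)\wedge V_i(o_{i,1}\vec x)\to V_{i-1}(\vec x).\tag{12}$$
Thus one atom over $V_0$ stands for $2^k$ atoms over $G_k$, one for each way of reading the digits. We deduce four families of clauses by Lemma 4.

(a) $G_i(\vec x)\to V_i(\vec x)$ for $0\le i\le k$.

This is trivial for $i=k$, and passes from $i$ to $i-1$ by (10) and (12).

(b) $V_l(o_{i,0}\vec x)\wedge V_l(o_{i,1}\vec x)\to V_l(\vec x)$ for $0\le l<i\le k$.

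For $l=i-1$, use (11), the identity $o_{i,a}o_{i,a}=o_{i,a}$, and (12). To pass from $l$ to $l-1$, note that $o_{l,b}$ and $o_{i,a}$ commute. Hence (11) gives $V_l(o_{i,a}o_{l,b}\vec x)$ for all $a$ and $b$. The clause for $l$ then gives $V_l(o_{l,b}\vec x)$ for both $b$, and (12) gives $V_{l-1}(\vec x)$.

(c) $V_i(\vec x)\to V_0(\mathrm{inc}_j\vec x)$ for $0\le i\le k$ and $1\le j\le k$.

For $i=k$, use (10) and (a). To pass from $i$ to $i-1$, use (11) and the clause for $i$ to obtain $V_0(\mathrm{inc}_j\,o_{i,a}\vec x)$ for both $a$. If $i>j$, then $\mathrm{inc}_j$ and $o_{i,a}$ commute, and (b) with $l=0$ applies. If $i\le j$, then one of the two atoms is already the required one, since $\mathrm{inc}_j\,o_{j,0}=\mathrm{inc}_j$ and $\mathrm{inc}_j\,o_{i,1}=\mathrm{inc}_j$ for $i<j$.

(d) $V_0(\vec x)\to V_0(\mathrm{fill}_j\vec x)$ for $0\le j\le k$.

This follows by induction from (c), since $\mathrm{fill}_0$ is the identity and $\mathrm{fill}_j=\mathrm{fill}_{j-1}\,\mathrm{inc}_j\,\mathrm{fill}_{j-1}$.

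By (a) and (d), the atom $G_0(\vec x)$ yields $V_0(\mathrm{fill}_k\vec x)$. Since $o_{i,1}\,\mathrm{fill}_k=\mathrm{fill}_k$, applying (11) $k$ times yields $G_k(\mathrm{fill}_k\vec x)$. The resulting clause is a presentation of $\mathrm{fill}_k(G_0)\subseteq G_k$, and $\delta_k$ is a projection of this ind. We have deduced $O(k^2)$ clauses with $O(k^2)$ applications in total, so the size is $O(k^3)$.

**The lower bound.** Let $(t,t')$ be the presentation of $\delta_k$ over $R$. The tuple $t'$ is active. Let $w$ be its word in the certificate given by Lemma 1.

Call the values $t(C_0),t(B_{1,0}),\dots,t(B_{k,0})$ *tokens*. A tuple *shows* the state $(c,\vec b)$ if the tokens occur exactly in the columns $C_c,B_{1,b_1},\dots,B_{k,b_k}$, respectively. Thus $t$ shows $p_0$. Suppose that $e$ shows $p_l$. If $\lambda$ is enabled at $p_l$, then $e\cdot\lambda$ shows $p_{l+1}$. Otherwise some token is missing from $e\cdot\lambda$, and no later letter can restore it. Since $t\cdot w=h(t')$ has all tokens in the columns of $p_N$, we conclude that $w=W$.

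By Lemma 2, the factors of $W$ of length $K$ are pairwise different, and their number is $N-K+1\ge k2^k$. By Lemma 1, the word of each active head tuple is a letter or a concatenation of at most $d$ earlier words. A factor of length $K$ that occurs in no earlier word must cross a boundary of this concatenation. Each head tuple therefore contributes fewer than $dK=2dk$ new factors, so there are at least $2^k/(2d)$ head tuples. The last claim follows from Example 2. ∎

## Appendix

*Proof (Lemma 4).* In every use of [CS] we take the values of $T^*|_S$ to be distinct. We first derive three rules, each in linear size. Throughout, $\vec A$ lists the set $Q$ of attributes involved.

**Reflexivity.** Apply [CS] to one injective tuple $t$ over $Q$, and then [CT] with head $t$. The result is a presentation of $\vec A\subseteq\vec A$.

**Projection and permutation.** Given $\vec X\subseteq\vec Y$, apply [CS] to one injective tuple $t$ over $Q$. Then [CR], with a presentation of the given ind, yields $e(\vec A)\subseteq\vec A$ for a tuple $e$ with $e(\vec Y)=t(\vec X)$. Let $(t,t')$ present the desired ind. Its frontier values stand in the same columns in $t'$ as in $e$. Hence [CT] applies, with $u$ mapping the distinct values of $t'$ to the corresponding entries of $e$.

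**Padding.** Given $\vec X\subseteq\vec Y$ and further attributes $\vec Y'$ not in $\vec Y$, we derive $\vec X\vec X'\subseteq\vec Y\vec Y'$ with $\vec X'$ new. Present the given ind as $(t,t')$ over the attributes of $\vec X\vec Y\vec Y'$. Apply [CR] with the premise $\vec A\subseteq\vec A$ and with $f\circ t=\mathrm{id}$, and project the result.

Now consider a clause, and rename the values of its body to new attributes. Apply [CS] to the body and project. This gives the ind $\vec x'\subseteq V'$ for each body atom $V'(\vec x')$.

To apply an earlier clause, pad the ind's that match its body to the attribute set of that clause. Extend the matching valuation by sending the distinct values in the unspecified body cells to the attributes introduced by padding. Then apply [CR], and project to the view in the head.

After $m$ such applications we have $\vec x\subseteq V$ for the desired head $V(\vec x)$. Pad this ind and apply [CT], with $u$ sending the distinct values of the head to the attributes introduced by padding. The opening, the closing and each application take a bounded number of lines of size $O(k)$. ∎
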